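# A short proof of the error bound of the point-exchanging method for kernel quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider the point-exchanging method of Oshiro and Tanaka, which improves a quadrature formula with $N$ equally weighted nodes by replacing one node at a time. We prove their error bound in three lines by applying the formula to its own error function. The same lines give a sharper bound, in which the limiting squared error $4/N$ is replaced by $2/N$. An example shows that the constant $2$ is optimal.

**Keywords** kernel quadrature, reproducing kernel Hilbert space, worst-case error, point exchange, pairwise Frank–Wolfe method

## 1. Introduction

The accuracy of numerical integration depends on where the integrand is evaluated. For integrands in a reproducing kernel Hilbert space (RKHS), the worst-case error of a formula is the distance between two elements of the space. Therefore, we can search for good nodes by reducing this distance.

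Kernel herding [1] does so by adding nodes one by one. The point-exchanging method of Oshiro and Tanaka [2] keeps their number $N$ fixed. The main theorem of [2] bounds the squared worst-case error by $4/N$ plus a term that decays geometrically with the number of iterations.

Its proof, which is the only one known to us, consists of the following steps.

1. The error after an exchange is expanded into four terms.
2. The term for the incoming point is estimated through a directional derivative.
3. The term for the outgoing point is estimated by a separate averaging computation.
4. The closed form of the bound is verified by substitution in an induction.

In this paper, we replace the first three steps by one comparison and the expansion of one square, and we remove the computation in the fourth. Our proof is still a descent argument, and the comparison is classical in convex optimization (Section 3.2). Our contribution is the shorter derivation, together with the optimal constant to which it leads.

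## 2. Preliminaries

Let $\mathcal H_K(E)$ be a real RKHS on a set $E$ with kernel $K$. We identify each bounded linear functional $\nu$ with its Riesz representer, so that $\nu(f)=\langle \nu,f\rangle$. In particular, the point evaluation $\delta_x$ is the function $K(\cdot,x)$, and $\langle\delta_x,f\rangle=f(x)$.

**Definition 1** Let $\mu\in\mathcal H_K(E)$ represent the integral to be approximated, and let $I=(1/N)\sum_{i=1}^N\delta_{x_i}$. We call $I-\mu\in\mathcal H_K(E)$ the *error function* of $I$. The squared worst-case error of $I$ is $g_\mu(I):=\|I-\mu\|^2$.

Let $\mathcal P:=\operatorname{clconv}\{\delta_x: x\in E\}$. The elements of $\mathcal P$ act as averages:

$$
\nu(f)\ge \inf_{x\in E}f(x)\qquad(\nu\in\mathcal P,\ f\in\mathcal H_K(E)). \tag{1}
$$

Indeed, this inequality holds for every $\nu=\delta_x$ and is preserved by convex combinations and limits.

## 3. Existing methods

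### 3.1 Point-exchanging method

Algorithm 1 is the method of [2, Algorithm 4].

> **Algorithm 1** Point-exchanging method
>
> Choose nodes $x_1,\dots,x_N\in E$ and set $I^{(0)}=(1/N)\sum_{i=1}^N\delta_{x_i}$. For $t=0,1,\dots$, let $r=I^{(t)}-\mu$ and do the following.
>
> 1. Choose a point $x_{\rm out}$ that maximizes $r$ among the current nodes.
> 2. Choose a point $x_{\rm in}$ that minimizes $r$ on $E$.
> 3. Replace the node $x_{\rm out}$ by $x_{\rm in}$, so that
>
> $$I^{(t+1)}=I^{(t)}-\frac1N\left(\delta_{x_{\rm out}}-\delta_{x_{\rm in}}\right). \tag{2}$$

The algorithm presupposes that the minimum in Step 2 is attained. Ties are broken arbitrarily, and nodes are counted with multiplicity.

In [2], the choices are expressed through the derivative of $g_\mu$ in the direction $\delta_x$, which equals $2r(x)$. The description and the proof there differ as to which point is called the minimizer. We use the orientation that the estimates of [2] require, which is also the one stated in [3].

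### 3.2 Pairwise Frank–Wolfe method

Update (2) is a step of size $1/N$ of the pairwise Frank–Wolfe method [4]. This method goes back to the nearest-point algorithm of Mitchell, Dem'yanov and Malozemov [5]. They measure optimality by the gap between the largest value of a linear function on the active vertices and its smallest value on all vertices. Inequality (4) below is the RKHS form of their bound on the squared error by this gap.

Freund and Grigas [6, Section 3.3] analyze the ordinary Frank–Wolfe method with a constant step. Tsuji et al. [7] apply pairwise steps to kernel quadrature with unequal weights. Inane et al. [8, Appendix F] study a closely related exchange rule for subset selection, in which the incoming element must lie outside the current subset.

### 3.3 Problems in the existing proof

The proof in [2] compares each of the two exchanged points with $I^{(t)}$. This produces two cross terms, which are estimated by different arguments. In addition, a factor $2$ is dropped in the estimate of the first term. We compare the two points directly with each other and keep this factor.

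## 4. Proposed proof

### 4.1 Error bound

The following statement is Theorem 3 of [2]. We use the convention $0^0=1$.

**Theorem 2** Suppose that $\mu\in\mathcal P$ and that $\|\delta_x\|=1$ for all $x\in E$. For all $N\ge1$ and $t\ge0$, the iterates of Algorithm 1 satisfy

$$
g_\mu(I^{(t)})\le\frac4N+\left(g_\mu(I^{(0)})-\frac4N\right)\left(1-\frac1N\right)^t. \tag{3}
$$

**Proof** Put $r=I^{(t)}-\mu$ and $d=\delta_{x_{\rm out}}-\delta_{x_{\rm in}}$. The mean of $r$ over the nodes is at most $r(x_{\rm out})$, and $\mu(r)\ge r(x_{\rm in})$ by (1). Hence

$$
\|r\|^2=I^{(t)}(r)-\mu(r)\le r(x_{\rm out})-r(x_{\rm in})=\langle r,d\rangle. \tag{4}
$$

Expanding the square and using (4) and $\|d\|\le2$, we get

$$
g_\mu(I^{(t+1)})=\left\|r-\frac dN\right\|^2\le\left(1-\frac2N\right)g_\mu(I^{(t)})+\frac4{N^2}. \tag{5}
$$

Since $g_\mu\ge0$, we may replace $1-2/N$ by $1-1/N$. The result is

$$
g_\mu(I^{(t+1)})-\frac4N\le\left(1-\frac1N\right)\left(g_\mu(I^{(t)})-\frac4N\right).
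$$

As $1-1/N\ge0$, iterating this inequality gives (3). (QED)

This completes the proof of the main theorem. The remaining results are supplements to it.

### 4.2 Sharper bound

For $N\ge2$, there is no need to weaken (5).

**Corollary 3** In the setting of Theorem 2, let $N\ge2$ and $D:=\sup_{x,y\in E}\|\delta_x-\delta_y\|\le2$. Then, for all $t\ge0$,

$$
g_\mu(I^{(t)})\le\frac{D^2}{2N}+\left(g_\mu(I^{(0)})-\frac{D^2}{2N}\right)\left(1-\frac2N\right)^t. \tag{6}
$$

**Proof** Since $\|d\|\le D$, Inequality (5) holds with $D^2$ in place of $4$. Subtracting $D^2/(2N)$ from both sides, we obtain

$$
g_\mu(I^{(t+1)})-\frac{D^2}{2N}\le\left(1-\frac2N\right)\left(g_\mu(I^{(t)})-\frac{D^2}{2N}\right).
$$

As $1-2/N\ge0$, iterating gives (6). (QED)

In particular, $\limsup_{t\to\infty}g_\mu(I^{(t)})\le2/N$. If $K\ge0$, as for the Gaussian kernel, then $\|\delta_x-\delta_y\|^2=2-2K(x,y)\le2$, and this upper limit is at most $1/N$.

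### 4.3 Discretized domain

In the experiments of [2], the incoming point is sought on a grid. The closed convex hull of the evaluations at the grid points need not contain $\mu$. The same argument covers this case, with an additive term of the kind that Pronzato [9] obtained for kernel herding.

**Proposition 4** Suppose that $\|\delta_x\|=1$ for all $x\in E$ and that Step 2 of Algorithm 1 minimizes $r$ only on a nonempty set $C\subset E$. Let $\mu\in\mathcal H_K(E)$ be arbitrary, and let $\varepsilon$ be its distance from $\mathcal P_C:=\operatorname{clconv}\{\delta_x:x\in C\}$. Then, (3) holds with both occurrences of $4/N$ replaced by $\varepsilon^2+4/N$.

**Proof** Define $r$ and $d$ as before, and let $\nu$ be the point of $\mathcal P_C$ nearest to $\mu$. As in (1), we have $r(x_{\rm in})\le\nu(r)\le\mu(r)+\varepsilon\|r\|$. Thus, in place of (4),

$$
2\langle r,d\rangle\ge2\|r\|^2-2\varepsilon\|r\|\ge\|r\|^2-\varepsilon^2.
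$$

Expanding the square gives

$$
\left\|r-\frac dN\right\|^2-\varepsilon^2-\frac4N\le\left(1-\frac1N\right)\left(\|r\|^2-\varepsilon^2-\frac4N\right),
$$

and the claim follows by iteration. (QED)

## 5. Optimality of the constant

We show that the limiting value $2/N$ cannot be lowered. This remains true if, as in [2], all kernel matrices at distinct points are required to be positive definite.

**Proposition 5** Let $N\ge2$ and $c<2$. There exist a finite set $E$, a positive definite kernel $K$ with $K(x,x)=1$, an element $\mu\in\mathcal P$, and $N$ distinct initial nodes such that Algorithm 1 encounters no ties and $g_\mu(I^{(t)})>c/N$ for all $t\ge0$.

**Proof** Choose $\theta\in(0,1)$ with $(2N-1)\theta+1>cN$. Put $p=\sqrt{\theta/(2N-1)}$ and $q=\sqrt{1-p^2}$. Let $E$ consist of $N+3$ points $a_+,a_-,z_+,z_-,y_1,\dots,y_{N-1}$, and assign to them the unit vectors

$$
\phi(a_\pm)=(0,0,\pm1),\qquad \phi(z_\pm)=(-p,\pm q,0),\qquad \phi(y_i)=(p,q,0).
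$$

For $\eta\in[0,1]$, define

$$
K_\eta(x,x')=(1-\eta)\,\phi(x)\cdot\phi(x')+\eta\,\mathbf 1_{\{x=x'\}},\qquad
\mu=\left(1-\frac1{2N}\right)\delta_{z_+}+\frac1{2N}\delta_{z_-}.
$$

Then $K_\eta(x,x)=1$, and $K_\eta$ is positive definite for $\eta>0$. Let $I_\pm$ be the formula with nodes $y_1,\dots,y_{N-1},a_\pm$, and let $r_\pm=I_\pm-\mu$.

First, let $\eta=0$. We have $Nr_\pm(x)=v_\pm\cdot\phi(x)$, where

$$
\begin{aligned}
v_\pm&=(N-1)(p,q,0)+(0,0,\pm1)-\bigl(-Np,\,(N-1)q,\,0\bigr)\\
&=\bigl((2N-1)p,\,0,\,\pm1\bigr).
\end{aligned}
$$

Thus $Nr_\pm$ equals $1$ at $a_\pm$, $\theta$ at each $y_i$, $-\theta$ at both $z_+$ and $z_-$, and $-1$ at $a_\mp$. Hence $a_\pm$ is the unique maximizer of $r_\pm$ on $E$, and $a_\mp$ is its unique minimizer. Moreover,

$$
g_\mu(I_\pm)=\frac{|v_\pm|^2}{N^2}=\frac{(2N-1)\theta+1}{N^2}>\frac cN.
$$

These conclusions are finitely many strict inequalities between quantities that are continuous in $\eta$. Therefore, they remain true for some $\eta>0$. For this kernel, Algorithm 1 started from $I_+$ alternates between $I_+$ and $I_-$, which proves the claim. (QED)

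## 6. Conclusion

We derived the error bound of the point-exchanging method from the fact that an average lies between a minimum and a maximum. For $N\ge2$, the same argument improves the contraction factor from $1-1/N$ to $1-2/N$ and the limiting squared error from $4/N$ to $2/N$. The latter value is optimal under the assumptions of the theorem. We make no claim about the optimality of the contraction factor.
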